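\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exa}{Example}

\newcommand{\Rs}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\bz}{\mathbf{0}}

\begin{document}

\title{Universal Rigidity of Bar Frameworks\\ via the Motion of a Single Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two vertices of a bar framework are universally linked if the edge lengths
determine the distance between them, whatever the dimension of the ambient
space. The framework is universally rigid if this holds for all pairs of
vertices. Alfakih obtained sufficient conditions for both properties in terms
of a positive semidefinite stress matrix of arbitrary rank.

In this paper, we give a one-paragraph proof of these two results. We slide one
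vertex toward another, compute the stress energy by the law of cosines, and
observe that this energy cannot become negative. The argument uses neither Gram
matrices nor the geometry of the semidefinite cone. We also show that Alfakih's
conditions are the weakest possible among those that depend only on the graph
and the given stress matrix.
\end{abstract}

\section{Introduction and Main Results}
\label{int}

Let $G$ be a simple graph on the vertices $1,\ldots,n$, with edge set $E(G)$.
Placing each vertex $i$ at a point $p^i$ of $\Rs^r$ gives a {\em bar framework}
$(G,p)$. The points need not be distinct. When they affinely span $\Rs^r$, the
framework is called {\em $r$-dimensional}. We write $D_p$ for the $n\times n$
matrix of squared distances $\|p^i-p^j\|^2$.

A framework $(G,q)$, in a space of any dimension, is {\em equivalent} to
$(G,p)$ if $D_q$ and $D_p$ agree on the edges of $G$. A non-adjacent pair
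$\{k,l\}$ is {\em universally linked} in $(G,p)$ if $(D_q)_{kl}=(D_p)_{kl}$ for
all such $q$, and $(G,p)$ is {\em universally rigid} if $D_q=D_p$ for all such
$q$. If some affine image $q$ of $p$ gives an equivalent framework with
$D_q\neq D_p$, then $(G,p)$ is said to have an {\em affine motion}.

The usual certificates of universal rigidity come from stresses. A {\em stress}
of $(G,p)$ is a family of real numbers $\omega_{ij}=\omega_{ji}$, equal to zero
unless $\{i,j\}\in E(G)$, that satisfies
\begin{equation}\label{defw}
\sum_{j=1}^n \omega_{ij}\,(p^i-p^j)=\bz \qquad (i=1,\ldots,n).
\end{equation}
Its {\em stress matrix} $\Omega$ has entries $\Omega_{ij}=-\omega_{ij}$ for
$i\neq j$, and $\Omega_{ii}=\sum_j\omega_{ij}$. The classical criterion asks for
a stress matrix of the largest possible rank.

\begin{thm}[Connelly \cite{con82}, Alfakih \cite{alf07}]\label{thmcon}
An $r$-dimensional framework on $n$ vertices is universally rigid provided that
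it has a positive semidefinite stress matrix of rank $n-r-1$ and no affine
motion.
\end{thm}

The two main results of \cite{alf15} dispense with the assumption on the rank.
To state them, let $\Ys(G)$ be the space of symmetric $n\times n$ matrices $Y$
that vanish on the diagonal and on the edges of $G$. In \cite{alf15} such a
matrix is written as a sum $\sum y_{ij}E^{ij}$ over the non-adjacent pairs,
with $y_{ij}=Y_{ij}$.

\begin{thm}[{Alfakih \cite[Theorem 3]{alf15}}]\label{thmmain1}
Suppose that $(G,p)$ has a positive semidefinite stress matrix $\Omega$, and
that $\{k,l\}$ is a non-adjacent pair for which
\begin{equation}\label{cond1}
Y\in\Ys(G) \mbox{ and } \Omega Y=\bz \quad\Longrightarrow\quad Y_{kl}=0.
\end{equation}
Then $\{k,l\}$ is universally linked in $(G,p)$.
\end{thm}

\begin{thm}[{Alfakih \cite[Theorem 4]{alf15}}]\label{thmmain2}
A framework $(G,p)$ is universally rigid whenever it has a positive
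semidefinite stress matrix $\Omega$ for which
\begin{equation}\label{cond2}
Y\in\Ys(G) \mbox{ and } \Omega Y=\bz \quad\Longrightarrow\quad Y=\bz.
\end{equation}
\end{thm}

Condition (\ref{cond2}) is known as the {\em Strong Arnold Property (SAP)}. In
\cite{alf15} it is also assumed that $G$ is connected and not complete, that
$(G,p)$ is $r$-dimensional with $r\leq n-2$, and that $\Omega\neq\bz$. None of
this will be needed.

In this paper, we read off both theorems from the following formula, which
expresses $\Omega D_q$ through the edge lengths alone. It is an explicit form
of \cite[Theorem 14]{alf15}, and our contribution is its short proof.

\begin{thm}\label{thmformula}
Let $\omega$ be a stress of $(G,p)$ whose stress matrix $\Omega$ is positive
semidefinite. Then every framework $(G,q)$ equivalent to $(G,p)$ satisfies
\begin{equation}\label{formula}
(\Omega D_q)_{ik}=-\sum_{j=1}^n\omega_{ij}\,\|p^i-p^j\|^2
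\qquad (i,k=1,\ldots,n).
\end{equation}
\end{thm}

Theorems \ref{thmmain1}, \ref{thmmain2} and \ref{thmformula} are proved in
Section \ref{slide}, using only the facts verified in Section \ref{pre}.
Section \ref{sharp}, on which these proofs do not depend, shows that
Conditions (\ref{cond1}) and (\ref{cond2}) are sharp and recovers Theorem
\ref{thmcon}.

\begin{exa}
The framework of \cite[Example 1]{alf15} has the edges $12$, $13$, $23$, $14$,
$24$, $25$, $35$, and may be placed at
\[
p^1=(-1,0),\quad p^2=(0,0),\quad p^3=(1,0),\quad p^4=(0,1),\quad p^5=(0,-1).
\]
The stress with $\omega_{12}=\omega_{23}=2$, $\omega_{13}=-1$, and zero on the
other edges, has $\Omega=ww^T$, where $w=(1,-2,1,0,0)^T$. For $D_q=(d_{ij})$
and $i=1$, Equation (\ref{formula}) reads
\[
d_{1k}-2d_{2k}+d_{3k}=2,
\]
which is Apollonius's theorem on the median of a triangle. The cases $k=4$ and
$k=5$ give $d_{34}=2$ and $d_{15}=2$ in every equivalent framework.
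\end{exa}

We end this section by comparing our argument with earlier ones. The proof in
\cite{alf15} has three stages.
\begin{enumerate}
\item The equivalent frameworks are parametrized by a spectrahedron of
projected Gram matrices. This uses the correspondence between distance matrices
and positive semidefinite matrices of order $n-1$
\cite[Lemma 1 and Theorems 5--8]{alf15}.
\item Complementarity of positive semidefinite matrices \cite[Lemma 7]{alf15}
then gives $\Omega(D_q-D_p)V=\bz$, where the columns of $V$ span the orthogonal
complement of the all-ones vector.
\item A separate lemma removes the factor $V$ \cite[Lemma 8]{alf15}.
\end{enumerate}
The first and third stages are needed because the hypothesis concerns
distances, while positivity is applied to Gram matrices. The same gap appears
if one invokes the uniqueness theorem for nondegenerate semidefinite programs
\cite{aho97}, \cite[Theorem 2.4]{lv14}. That theorem asks for a condition on
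Gram matrices, called the Euclidean SAP by Oba and Tanigawa \cite{ot22}, which
must still be derived from (\ref{cond2}). For stress matrices of rank $n-r-1$,
Connelly, Gortler and Theran \cite[Section 5]{cgt16} link the SAP to affine
motions by another route, through frameworks ruled on a quadric.

We apply positivity directly to distances, so no translation is required in
either direction. The three stages are replaced by a single quadratic
polynomial in one real variable, and the vanishing of its linear coefficient is
exactly Equation (\ref{formula}).

The ingredients are classical. The stress energy, and the observation that all
equivalent frameworks minimize it, are due to Connelly \cite{con82}; they also
underlie \cite[Lemma 7]{alf15}. The fact that the right side of
(\ref{formula}) involves only edges plays the role of the zero pattern used in
\cite[Lemma 8]{alf15}. Finally, Equation (\ref{linear}) below is the
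equilibrium condition written in mutual distances. Equations of this form are
familiar in celestial mechanics as the asymmetric version of the
Albouy--Chenciner equations \cite{ac98,hj11}.

\subsection{Notation}

Sums over $j$ run from $1$ to $n$, and $\|\cdot\|$ is the Euclidean norm. The
symbol $\bz$ stands for any zero vector or zero matrix, and $e$ for the
all-ones vector. The {\em coordinate vectors} of a framework $(G,q)$ in $\Rs^s$
are the $s$ columns of the $n\times s$ matrix with rows
$(q^1)^T,\ldots,(q^n)^T$.

\section{Preliminaries}
\label{pre}

Let $\omega$ be a stress of $(G,p)$ with positive semidefinite stress matrix
$\Omega$. For $x\in\Rs^n$, the definition of $\Omega$ gives
\begin{equation}\label{action}
(\Omega x)_i=\sum_j\omega_{ij}(x_i-x_j),
\qquad\mbox{and hence}\qquad
x^T\Omega x=\sum_{\{i,j\}\in E(G)}\omega_{ij}(x_i-x_j)^2 .
\end{equation}
The {\em energy} of an arbitrary framework $(G,q)$ is
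\[
\En(q)=\sum_{\{i,j\}\in E(G)}\omega_{ij}\,\|q^i-q^j\|^2 .
\]
By (\ref{action}), it is the sum of $x^T\Omega x$ over the coordinate vectors
$x$ of $(G,q)$. Equation (\ref{defw}) says that $\Omega x=\bz$ for each
coordinate vector $x$ of $(G,p)$. Therefore
\begin{equation}\label{energy}
\En(q)\geq 0 \mbox{ for every } q, \qquad\mbox{and}\qquad \En(p)=0 .
\end{equation}

\section{Sliding One Vertex Toward Another}
\label{slide}

\begin{proof}[\bf Proof of Theorem \ref{thmformula}]
Let $D_q=(d_{ij})$. The energy depends only on the edge lengths, so
$\En(q)=\En(p)=0$. Fix $i$ and $k$. For $t\in\Rs$, move vertex $i$ to the point
$q^i-t(q^i-q^k)$ and leave all other vertices in place. By the law of cosines,
$2(q^i-q^j)^T(q^i-q^k)=d_{ij}+d_{ik}-d_{jk}$, so the squared length of an edge
$\{i,j\}$ becomes
\[
d_{ij}-t\,(d_{ij}+d_{ik}-d_{jk})+t^2d_{ik}.
\]
The edges not containing $i$ are unaffected. Thus the energy changes from $0$
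to
\[
-\,t\sum_j\omega_{ij}\,(d_{ij}+d_{ik}-d_{jk})\;+\;t^2\,\Omega_{ii}\,d_{ik}.
\]
By (\ref{energy}), this is nonnegative for every real $t$, so the coefficient
of $t$ is zero:
\begin{equation}\label{linear}
\sum_j\omega_{ij}\,(d_{ik}-d_{jk})=-\sum_j\omega_{ij}\,d_{ij}.
\end{equation}
The left side is $(\Omega D_q)_{ik}$, by (\ref{action}) applied to column $k$
of $D_q$. On the right side only edges contribute, and on an edge
$d_{ij}=\|p^i-p^j\|^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{thmmain1} and \ref{thmmain2}]
Let $(G,q)$ be equivalent to $(G,p)$, so that $Y=D_q-D_p$ belongs to $\Ys(G)$.
Equation (\ref{formula}) holds both for $q$ and for $p$, with the same right
side. Hence $\Omega Y=\bz$. Condition (\ref{cond1}) now gives
$(D_q)_{kl}=(D_p)_{kl}$, and Condition (\ref{cond2}) gives $D_q=D_p$.
\end{proof}

\section{The Sharpness of the Two Conditions}
\label{sharp}

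In the previous section, a pair of equivalent frameworks produced a solution of
$\Omega Y=\bz$. We now show that every solution in $\Ys(G)$ comes from such a
pair.

\begin{lem}\label{lemsplit}
Let $\Omega$ be a stress matrix of $(G,p)$, and let $Y\in\Ys(G)$ be a nonzero
matrix with $\Omega Y=\bz$. Then $Y=D_a-D_b$ for two equivalent frameworks
$(G,a)$ and $(G,b)$, each of which has $\Omega$ as a stress matrix.
\end{lem}

\begin{proof}[\bf Proof]
As $Y$ is nonzero and has zero trace, it has eigenvalues of both signs. By the
spectral theorem, $-\frac12Y=AA^T-BB^T$, where the columns of $A$ and $B$ are
eigenvectors of $Y$ for nonzero eigenvalues. These columns lie in the range of
$Y$, so $\Omega A=\bz$ and $\Omega B=\bz$. Hence $\Omega$ is a stress matrix of
the frameworks $(G,a)$ and $(G,b)$ whose points are the rows of $A$ and of $B$.
Moreover, for all $i$ and $j$,
\[
\|a^i-a^j\|^2-\|b^i-b^j\|^2=-\tfrac12\,(Y_{ii}+Y_{jj}-2Y_{ij})=Y_{ij}.
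\]
The two frameworks are equivalent because $Y$ vanishes on the edges.
\end{proof}

Conditions (\ref{cond1}) and (\ref{cond2}) are not necessary for an individual
framework \cite[Example 2]{alf15}. However, they cannot be weakened without
using more information than $G$ and $\Omega$.

\begin{cor}
Let $\Omega$ be a positive semidefinite stress matrix of $(G,p)$, and consider
all frameworks on $G$ that have $\Omega$ as a stress matrix. A non-adjacent
pair $\{k,l\}$ is universally linked in all of them if and only if
(\ref{cond1}) holds. All of them are universally rigid if and only if
(\ref{cond2}) holds.
\end{cor}

\begin{proof}[\bf Proof]
Sufficiency is given by Theorems \ref{thmmain1} and \ref{thmmain2}. If $Y$
violates (\ref{cond1}), then $\{k,l\}$ is not universally linked in the
framework $(G,a)$ of Lemma \ref{lemsplit}. Likewise, if $Y$ violates
(\ref{cond2}), then $(G,a)$ is not universally rigid.
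\end{proof}

Finally, the same lemma shows that Theorem \ref{thmmain2} contains Theorem
\ref{thmcon}.

\begin{cor}[{Alfakih \cite[Corollary 2]{alf15}}]
Suppose that the $r$-dimensional framework $(G,p)$ has a positive semidefinite
stress matrix $\Omega$ of rank $n-r-1$. Then (\ref{cond2}) holds if and only if
$(G,p)$ has no affine motion.
\end{cor}

\begin{proof}[\bf Proof]
If (\ref{cond2}) holds, then Theorem \ref{thmmain2} excludes affine motions.
Conversely, let $Y$ violate (\ref{cond2}), and take $a$ and $b$ from Lemma
\ref{lemsplit}. By the assumption on the rank, the null space of $\Omega$ is
spanned by $e$ and the coordinate vectors of $(G,p)$. Thus $a$ and $b$ are
affine images of $p$, with linear parts $S$ and $T$, say. Setting
$\Phi=S^TS-T^TT$, we get $Y_{ij}=(p^i-p^j)^T\Phi\,(p^i-p^j)$ for all $i$ and
$j$. For small $\varepsilon>0$ the matrix $I+\varepsilon\Phi$ is positive
definite, so it equals $C^TC$ for some $r\times r$ matrix $C$. The points
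$q^i=Cp^i$ satisfy $D_q=D_p+\varepsilon Y$, and hence $(G,p)$ has an affine
motion.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ac98}
A.~Albouy and A.~Chenciner.
Le probl\`eme des $n$ corps et les distances mutuelles.
{\em Invent. Math.}, 131:151--184, 1998.

\bibitem{alf07}
A.~Y. Alfakih.
On dimensional rigidity of bar-and-joint frameworks.
{\em Discrete Appl. Math.}, 155:1244--1253, 2007.

\bibitem{alf15}
A.~Y. Alfakih.
Universal rigidity of bar frameworks via the geometry of spectrahedra.
arXiv:1504.00578, 2015.

\bibitem{aho97}
F.~Alizadeh, J.-P.~A. Haeberly, and M.~L. Overton.
Complementarity and nondegeneracy in semidefinite programming.
{\em Math. Programming}, 77:111--128, 1997.

\bibitem{con82}
R.~Connelly.
Rigidity and energy.
{\em Invent. Math.}, 66:11--33, 1982.

\bibitem{cgt16}
R.~Connelly, S.~J. Gortler, and L.~Theran.
Affine rigidity and conics at infinity.
arXiv:1605.07911, 2016.

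\bibitem{hj11}
M.~Hampton and A.~Jensen.
Finiteness of spatial central configurations in the five-body problem.
{\em Celestial Mech. Dynam. Astronom.}, 109:321--332, 2011.

\bibitem{lv14}
M.~Laurent and A.~Varvitsiotis.
Positive semidefinite matrix completion, universal rigidity and the Strong
Arnold Property.
{\em Linear Algebra Appl.}, 452:292--317, 2014. arXiv:1301.6616.

\bibitem{ot22}
R.~Oba and S.~Tanigawa.
Super stable tensegrities and the Colin de Verdi\`ere number $\nu$.
arXiv:2212.04556, 2022.

\end{thebibliography}

\end{document}
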